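# From Oracle Features to Online Learning: A $t$-Step Approach for MDPs with Action-Triggered Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In an MDP with action-triggered observations, the learner sees the state only when an action reveals it, often for a fee. Ryabchenko and Mou [1] obtain $\sqrt K$ regret over $K$ episodes in linear MDPs of this kind. However, their learner is given a feature map that encodes the dynamics between observations, and fully online learning is left open. Paying to estimate the map first leads to regret of order $K^{2/3}$.

We show that the $\sqrt K$ rate is attainable fully online whenever every action has a version that reveals the state with probability at least $\lambda$, for a fee of at most $c$. With $d$ features, $A$ actions and effective horizon $t$,
$$
\mathrm{Reg}(K)=\widetilde O\big(\lambda^{-1}A^{3/2}d^3t^3\sqrt{(t+c)K}\big).
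$$
The proof evaluates policies through the first-crossing times between observations, in such a way that errors in the hidden dynamics matter only at second order. The dependence on $K$ and $c$ is optimal up to logarithms, and polynomial dependence on $A$ is necessary. Without revealing versions, the question has a negative answer: the regret exponent can be arbitrarily close to one. The method also gives $\sqrt K$ regret in arbitrary finite POMDPs when latent states are disclosed in only $O(\sqrt K)$ episodes.

## 1 Introduction

In many control problems, observing the state is itself a decision. A clinician orders a test, or an operator inspects a machine. Between observations the controller acts without feedback, and it must weigh the price of an observation against its value [1, 2, 3].

Learning is well understood when every state is seen [4]. With sporadic observations, the learner must choose among exponentially many blind action sequences, whose values are products of unknown matrices. It can buy $N$ observations and estimate these matrices to accuracy $N^{-1/2}$. Acting on the estimate then costs about $cN+K/\sqrt N$, which is of order $K^{2/3}$ at best.

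Ryabchenko and Mou [1] show that, in a linear MDP, the value of an action sequence is linear in an induced feature map. Given that map, or a sufficiently accurate off-policy estimate of it, they obtain $\sqrt K$ regret. The map depends on the unknown dynamics. They leave open the problem of a fully online learner, which must acquire this information through its own actions.

This paper resolves that problem by a linearization argument. It also uses the restart structure that Liu and Jia [5] exploit in partially observable restless bandits. A revealing action restarts the belief, so a policy can be evaluated by a linear system built from its first-crossing times. They use an approximate $t$-step computation only to set up this system, and obtain their final estimate by solving it. Our division of the work is loosely similar. Rare paid *audits* give a rough model of the hidden dynamics. The returns of complete observation-to-observation segments then determine a linear correction. The remaining error is the *square* of the audit error, and the tradeoff becomes $cN+K/N+\sqrt K$.

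Our main result is that, under an auditability condition which covers paid observations and randomly missing observations,
$$
\mathrm{Reg}(K)=\widetilde O\big(\lambda^{-1}A^{3/2}d^3t^3\sqrt{(t+c)K}\big).
$$
No offline data, simulator or reachability assumption is used. To our knowledge, this is the first fully online $\sqrt K$ bound with polynomial constants for paid state observations, even in the tabular case. Three lower bounds show that the rate $\sqrt{cK}$ is optimal, that auditability cannot be dropped, and that the bound must grow polynomially with $A$.

The results are statistical. Our algorithm searches an exponentially large class, and we do not claim that the exponents of $d$, $A$, $t$ and $\lambda$ are optimal.

## 2 Related Work

**Costly and missing observations.** Nam, Fleming and Brunskill [2] give a PAC guarantee for tabular MDPs with observation costs by observing first and planning afterwards. Krale, Simão and Jansen [3] develop heuristics for that model, and Chen et al. [6] analyze tabular MDPs with delayed or missing observations. When the *rewards* must be bought, $K^{2/3}$ regret is unavoidable [7]. Here, as in [1], accumulated rewards are reported and only states are hidden.

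The closest work is [1], which introduces the model, the Bellman equation over action sequences and the action matrices used below. Its bound is $\widetilde O(\sqrt{Kd^3(1-\beta)^{-3}})$ for continuation probability $\beta$, given the induced feature map.

**First-crossing methods.** Liu [8] evaluates threshold policies for state-revealing arms through first-crossing times. Liu and Jia [5] combine this evaluation with $t$-step lookahead. Both assume known dynamics.

**Hindsight observability.** Learning POMDPs is exponentially hard in general [9]. Lee et al. [10] obtain $\sqrt K$ regret with polynomial constants when latent states are disclosed after every episode.

**Tools.** Second-order dependence on a nuisance estimate is the principle of orthogonal learning [11]. Linearization after an exploratory phase also appears in nonlinear bandits [12]. We use global optimism [13], tests by betting [14], the one-step-back argument for low-rank MDPs [15], and the weights of corruption-robust linear bandits [16]. The new ingredients are a second-order bound for blind segments (Lemma 2) and a test that controls it on the learner's own trajectories (Lemma 3).

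## 3 Model and auditability

The state space is measurable, and there are $A$ actions. The learner knows a bounded feature map $\phi(s,a)\in\mathbb R^d$ whose values span $\mathbb R^d$. Rewards lie in $[0,1]$. The mean reward and the transition law are
$$
r(s,a)=\phi(s,a)^\top\theta^\star,\qquad P(\cdot\mid s,a)=\phi(s,a)^\top\mu(\cdot),
$$
where $\theta^\star$ and the vector $\mu$ of finite signed measures are unknown. Action $a$ has a known trigger probability $q(a)$ and a known fee $c(a)\in[0,c]$. Some action $a_0$ is free.

Each episode begins at a revealed state $s_1$, drawn independently from a fixed unknown law. At step $h$ the learner chooses $a_h$, pays its fee and accrues a reward, and the state moves to $s_{h+1}$. The episode continues with known probability $\beta\in[1/2,1]$. If it continues, $s_{h+1}$ is revealed with probability $q(a_h)$. Both events use fresh independent coins. At each reveal, and when the episode ends, the learner is told the reward accumulated since the previous reveal.

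In the *finite-horizon model*, episodes end after at most $t$ steps. In the *geometric model*, $\beta<1$ and there is no such limit. Let $J(\pi)$ be the expected reward minus fees of a policy in one episode. Let $J^\star$ be its supremum over all policies with the information just described. Then
$$
\mathrm{Reg}(K):=KJ^\star-\mathbb E[\text{total reward minus total fees}].
$$

We call the model **$\lambda$-auditable** if every action $a$ has a *twin* $a^+$ with
$$
\phi(\cdot,a^+)=\phi(\cdot,a),\qquad q(a^+)\ge\lambda .
$$
If an observation can be bought with any action, then $\lambda=1$. If all trigger probabilities are at least $\lambda$, each action is its own twin.

We use the norm $\|v\|:=\sup_{s,a}|\phi(s,a)^\top v|$ and its operator norm. For a bounded function $g$, put $\mu g:=\int g\,d\mu$, so that $\|\mu g\|\le\|g\|_\infty$. For each action $b$, define
$$
M_b^\star v:=\mu\big(\phi(\cdot,b)^\top v\big),\qquad
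\Sigma_b^\star(v):=\mu\big((\phi(\cdot,b)^\top v)^2\big).
$$
Then $\|\theta^\star\|\le1$ and $\|M_b^\star\|\le1$. The quadratic map $\Sigma^\star_b$ satisfies $\|\Sigma_b^\star\|:=\sup_{\|v\|\le1}\|\Sigma_b^\star(v)\|\le1$.

The notation $\widetilde O$ hides polylogarithmic factors in $K,A,d,t$ and $2+c$. We work in the finite-horizon model, and reduce the geometric model to it in the proof of Theorem 1.

## 4 $t$-step policy and audited optimism

We first express values through the time of the next observation. We then define the tests by which the learner rejects hypotheses.

**Finite-horizon value functions.** Let $\Theta(W)$ consist of the tuples $f=(\theta,(M_b)_b,(w_h)_{h<t})$ with $\|\theta\|\le1$, $\|M_b\|\le1$ and $\|w_h\|\le W$. The distance between two tuples is the largest distance between their components.

A *plan* at step $h$ is a sequence $\sigma=(a_h,\dots,a_t)$. For a fixed plan, define
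$$
u_t^f:=\theta,\qquad
u_i^f:=\theta+\beta q(a_i)w_i+\beta(1-q(a_i))M_{a_{i+1}}u_{i+1}^f\quad(i<t),
\tag{1}
$$
and put $U_h^f(s,\sigma):=\phi(s,a_h)^\top u_h^f$.

**First-crossing times.** A *segment* starts at a revealed state and lasts until the next reveal or the end of the episode. Under plan $\sigma$, the probability that it includes step $i$ is
$$
\kappa_i:=\prod_{l=h}^{i-1}\beta(1-q(a_l)).
$$
Its expected fee is the known number $C_h(\sigma):=\sum_{i\ge h}\kappa_ic(a_i)$.

**$t$-step policy.** For $f\in\Theta(t)$, set
$$
V_h^f(s):=\max_\sigma\{U_h^f(s,\sigma)-C_h(\sigma)\}.
$$
The policy $\pi^f$ follows the first maximizing plan, in a fixed order, throughout each segment. The *segment return* $Z^f$ is the reward of the segment, plus $V^f_{h'}(s_{h'})$ if the segment ends by revealing $s_{h'}$. The learner can compute $Z^f$ for every $f$.

**Audits.** An audit of a policy $\pi$ draws a step $h\le t$ and an action $a$ uniformly. It follows $\pi$ before step $h$, replacing the action at step $h-1$ by its twin when $h\ge2$. It plays $a^+$ at step $h$ and $a_0$ afterwards.

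The audit *succeeds* if $s_h$ is revealed and, when $h<t$, so is $s_{h+1}$. A successful audit also shows the reward $R_h$ of step $h$.

**Tests.** Put $\varepsilon=1/K$ and $\eta=\varepsilon/(10t^2)$. Choose $\eta$-nets

- $\mathcal F$ of $\Theta(t)$, whose elements are *hypotheses*;
- $\mathcal G$ of $\Theta(2t)\times\{(\Sigma_b)_b:\Sigma_b\text{ quadratic},\ \|\Sigma_b\|\le1\}$, whose elements are *challengers*;
- $\mathcal V$ of the unit ball of $\|\cdot\|$.

A ball of radius $R$ in an $n$-dimensional normed space has an $\eta$-net of size at most $(1+2R/\eta)^n$. With $\delta=1/(Kt(1+c))$, we may therefore assume
$$
\iota:=1+\ln\big(16tK|\mathcal F||\mathcal G|/\delta\big)=\widetilde O(Atd^3).
$$

For each step $h$ there are up to four tests. Given $f\in\mathcal F$ and $g\in\mathcal G$, a test assigns to each episode a score $X\in[-1/6,1/6]$. The score is zero if the episode does not supply the required data. Write $\phi=\phi(s_h,a)$ in an audit. The three *scalar tests* use
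$$
X=\frac{(y-y')(y-Z)}{24L^2},
$$
with the following entries.

| Data | $y$ | $y'$ | $Z$ | $L$ |
|---|---|---|---|---|
| Segment starting at $h$, episode not an audit | $U_h^f(s_h,\sigma)$ | $U_h^g(s_h,\sigma)$ | $Z^f$ | $3t$ |
| Successful audit at $h$ | $\phi^\top\theta^f$ | $\phi^\top\theta^g$ | $R_h$ | $1$ |
| Successful audit at $h<t$ | $\phi^\top w_h^f$ | $\phi^\top w_h^g$ | $V_{h+1}^f(s_{h+1})$ | $2t$ |

The *moment test* uses a successful audit at $h<t$. It takes the first pair $(b,v)$, with $v\in\mathcal V$, that maximizes $\phi^\top\big((M_b^f-M_b^g)v-\Sigma_b^g(v)\big)$. Its score is
$$
X=\tfrac1{12}\big(\phi^\top M_b^fv-\phi(s_{h+1},b)^\top v\big).
$$

**Algorithm 1: Audited optimism**

*Input:* an audit probability $p\in(0,1/2]$. For $k=1,\dots,K$:

1. Let $\mathcal F_k$ contain those $f\in\mathcal F$ for which $\sum_{j<k}(X_j-X_j^2)\le\iota$ for every test and every challenger.
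2. Choose $f_k\in\mathcal F_k$ maximizing the average of $V_1^f$ over the previous initial states. If $k=1$ or $\mathcal F_k$ is empty, choose any $f_k\in\mathcal F$.
3. Put $\pi_k=\pi^{f_k}$. With probability $p$, audit $\pi_k$. Otherwise run $\pi_k$.

## 5 Square-root regret of audited optimism

For $f\in\Theta(t)$, define its exact evaluation
$$
f^\circ:=\big(\theta^\star,(M_b^\star)_b,(w_h^\circ)_h\big),\qquad w_h^\circ:=\mu V_{h+1}^f .
$$

**Lemma 1 (First-crossing representation).**

1. On $\Theta(W)$ we have $\|u_h^f\|\le W+t$. For $f\in\Theta(t)$, we have $|V_h^f|\le2t$ and $f^\circ\in\Theta(2t)$.
2. The maps $f\mapsto U_h^f(s,\sigma)$ on $\Theta(2t)$ and $f\mapsto V_h^f(s)$ on $\Theta(t)$ are $5t^2$-Lipschitz.
3. A segment starting from $(h,s)$ with plan $\sigma$ has $\mathbb E Z^f=U_h^{f^\circ}(s,\sigma)$.
4. Some $f^\star\in\Theta(t)$ satisfies $(f^\star)^\circ=f^\star$ and $\mathbb E V_1^{f^\star}(s_1)=J^\star$.

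*Proof.* See Appendix B. ∎

Let $\pi$ be a policy that chooses a plan from $(h,s_h)$ at the start of each segment. Define its total residual under $f$ by
$$
B(\pi,f):=\mathbb E_\pi\sum_{\text{segments }(h,s,\sigma)}\big(U_h^f-U_h^{f^\circ}\big)(s,\sigma).
$$
By Lemma 1(3), telescoping over segments gives
$$
\mathbb E V_1^f(s_1)-J(\pi^f)=B(\pi^f,f).
\tag{2}
$$

Next we measure one-step errors. Write $\Delta_b=M_b-M_b^\star$ and $\phi=\phi(s,a)$, and put
$$
D^f(s,a):=\max_{b,\ \|v\|\le1}\ \phi^\top\big(\Delta_bv-\Sigma_b^\star(v)\big)\in[0,2].
$$
This compares the error in a predicted mean with the second moment of the quantity being predicted. For every $b$ and $v$, and every positive $\tau\ge\|v\|$,
$$
|\phi^\top\Delta_bv|\le\tau D^f(s,a)+\frac{\phi^\top\Sigma_b^\star(v)}{\tau},
\qquad
(\phi^\top\Delta_bv)^2\le4\|v\|^2D^f(s,a).
\tag{3}
$$
For the first inequality, insert $\pm v/\tau$ in the maximum. For the second, assume $\|v\|=1$, let $e=\phi^\top\Delta_bv\in[-2,2]$, and insert $ev/2$. This gives $D^f\ge e^2/2-e^2/4$.

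Finally, define
$$
\gamma_h^f(s,a):=\big(\phi^\top(\theta-\theta^\star)\big)^2+\mathbf 1\{h<t\}\Big[t^{-2}\big(\phi^\top(w_h-w_h^\circ)\big)^2+D^f(s,a)\Big]\le15,
$$
$$
\Gamma(\pi,f):=\mathbb E_\pi\sum_h\sum_a\gamma_h^f(s_h,a),
$$
where $h$ runs over the steps of the episode.

**Lemma 2 (Second-order linearization).** There are vectors $x(\pi),z(f)\in\mathbb R^n$, with $n\le2Atd^3$, such that for all $\pi$ as above and all $f\in\Theta(t)$,
$$
\big|B(\pi,f)-\langle x(\pi),z(f)\rangle\big|\le12t^2\,\Gamma(\pi,f).
$$

*Proof.* Fix a segment start $(h,s)$ and a plan $\sigma$. Let $(s_i)_{i\ge h}$ be the chain obtained by playing all of $\sigma$ from $s$, ignoring reveals and termination. Write
$$
\phi_i=\phi(s_i,a_i),\qquad \gamma_i=\gamma_i^f(s_i,a_i),\qquad
\nu_i=u_i^f-u_i^{f^\circ},\qquad G=\mathbb E\sum_{i\ge h}\kappa_i\gamma_i .
$$
Put $e_i=\theta-\theta^\star+\beta q(a_i)(w_i-w_i^\circ)$ for $i<t$, and $e_t=\theta-\theta^\star$. Subtracting the two instances of (1) gives $\nu_t=e_t$ and
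$$
\nu_i=e_i+\beta(1-q(a_i))\big(\Delta_{a_{i+1}}u_{i+1}^f+M^\star_{a_{i+1}}\nu_{i+1}\big).
$$
Since $\phi_i^\top M^\star_{a_{i+1}}v=\mathbb E[\phi_{i+1}^\top v\mid s_i]$, iteration yields, for $h\le l\le t$,
$$
\kappa_l\phi_l^\top\nu_l=\mathbb E\Big[\sum_{i=l}^t\kappa_i\phi_i^\top e_i+\sum_{i=l}^{t-1}\kappa_{i+1}\phi_i^\top\Delta_{a_{i+1}}u_{i+1}^f\ \Big|\ s_l\Big].
\tag{4}
$$
At $l=h$ the left side is the residual of the segment. Substituting $u^f=u^{f^\circ}+\nu$ splits it into
$$
\mathrm{Lin}=\mathbb E\Big[\sum_i\kappa_i\phi_i^\top e_i+\sum_{i<t}\kappa_{i+1}\phi_i^\top\Delta_{a_{i+1}}u_{i+1}^{f^\circ}\Big],
\qquad
\mathrm{Rem}=\mathbb E\sum_{i<t}\kappa_{i+1}\phi_i^\top\Delta_{a_{i+1}}\nu_{i+1}.
$$

By (1), $u_i^{f^\circ}$ is affine in the restart vectors $(w_l^\circ)_l$, with coefficients that do not depend on $f$. Let $z(f)$ list

- the entries of $\theta-\theta^\star$, of each $w_l-w_l^\circ$ and of each $\Delta_b$;
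- all products of an entry of some $\Delta_b$ with an entry of some $w_l^\circ$.

There are $td+Ad^2+A(t-1)d^3\le2Atd^3$ coordinates. The term Lin is linear in $z(f)$, with coefficients that do not depend on $f$.

It remains to bound Rem. By the second inequality in (3) and $\|u^f\|\le2t$, the terms with index $i$ in (4) have total absolute value at most
$$
\kappa_i(1+t+4t)\sqrt{\gamma_i}\le6t\kappa_i\sqrt{\gamma_i}.
$$
Also $\sum_{i\ge l}\kappa_i\le t\kappa_l$. Cauchy–Schwarz applied to (4) therefore gives
$$
\kappa_l\,\mathbb E(\phi_l^\top\nu_l)^2\le36t^3G .
$$
Since $\|\nu_l\|\le5t$, we may use the first inequality in (3) with $\tau=6t^2$:
$$
|\mathrm{Rem}|\le\sum_{i<t}\kappa_{i+1}\Big(\tau\,\mathbb E\gamma_i+\frac{\mathbb E(\phi_{i+1}^\top\nu_{i+1})^2}{\tau}\Big)
\le\tau G+\frac{36t^4G}{\tau}=12t^2G .
$$
The quantity $G$ is the expected sum of $\gamma_i$ over the steps of the segment. Summing over segments and taking expectations under $\pi$ proves the claim. ∎

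The preceding lemma holds for all trigger probabilities. Auditability is needed to control $\Gamma$.

**Assumption 1 (Auditability).** The model is $\lambda$-auditable for some $\lambda>0$.

**Lemma 3 (Surviving hypotheses).** Under Assumption 1, with probability at least $1-\delta$, the following hold for all $k\le K$, with an absolute constant $C$:
$$
\sum_{j<k}B(\pi_j,f_k)^2\le Ct^4\iota,\qquad
\sum_{j<k}\Gamma(\pi_j,f_k)\le\Xi:=\frac{CAt^2\iota}{p\lambda^2},
\tag{5}
$$
$$
\mathbb E_{s_1}V_1^{f_k}(s_1)\ge J^\star-Ct\sqrt{\iota/k}.
\tag{6}
$$

*Proof.* Let $\mathbb E_j$ denote expectation given the episodes before $j$. For $|x|\le1/6$,
$$
e^{x-x^2}\le1+x,\qquad e^{-x+x^2}\le1-x+3x^2 .
\tag{7}
$$
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$. Note also that, given $(s_h,a)$, conditioning on the success of an audit does not change the law of $(R_h,s_{h+1})$.

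*Step 1: a good hypothesis survives.* Let $\bar f\in\mathcal F$ be within $\eta$ of $f^\star$. By Lemma 1, each prediction of $\bar f$ is within $\varepsilon$ of the conditional mean of its target. The factor $y-y'$ and the pair $(b,v)$ are determined before the target is drawn. Hence $\mathbb E_jX_j\le\varepsilon$ for every test and challenger.

By (7), $\exp\sum_j(X_j-X_j^2-\varepsilon)$ is a supermartingale. Thus $\bar f\in\mathcal F_k$ for all $k$, except with probability $4t|\mathcal G|e^{1-\iota}$.

By Hoeffding's inequality, all the averages in line 2 are within $4t\sqrt{\iota/(k-1)}$ of their means, except with probability $2K|\mathcal F|e^{-2\iota}$. Comparing $f_k$ with $\bar f$ gives (6). The case $k=1$ is trivial.

*Step 2: survivors have small expected scores.* By (7),
$$
\exp\sum_j\big(\mathbb E_j[X_j-3X_j^2]-X_j+X_j^2\big)
$$
is a supermartingale for each hypothesis, challenger and test. Except with probability $4t|\mathcal F||\mathcal G|e^{-\iota}$, every $f\in\mathcal F_k$ therefore satisfies
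$$
\sum_{j<k}\mathbb E_j[X_j-3X_j^2]\le2\iota
\tag{8}
$$
for all tests and challengers. The three failure probabilities sum to at most $\delta$.

*Step 3: one challenger detects every error.* Fix $f$, and take $g$ within $\eta$ of $(f^\circ,\Sigma^\star)$. In this step we condition on the inputs of the test.

For a scalar test, let $e=y-\mathbb EZ$. If $y'=\mathbb EZ$, then $\mathbb EX=e^2/(24L^2)$ and $\mathbb EX^2\le e^2/(144L^2)$. By Lemma 1, the actual $y'$ is within $\varepsilon$ of $\mathbb EZ$, which changes $X-3X^2$ by less than $\varepsilon$. Hence
$$
\mathbb E[X-3X^2]\ge\frac{e^2}{48L^2}-\varepsilon .
\tag{9}
$$

For the moment test, let $e=\phi^\top\Delta_bv$ and $m=\phi^\top\Sigma_b^\star(v)\ge0$ at the selected pair. The challenger's objective is within $2\varepsilon$ of the objective defining $D^f$, and the latter is $4$-Lipschitz in $v$. Thus $e-m\ge D^f(s_h,a)-8\varepsilon$. In particular $e\ge-8\varepsilon$, so $|e|\le e+16\varepsilon$.

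Now $\mathbb EX=e/12$ and $\mathbb EX^2\le(e^2+m)/144\le(2|e|+m)/144$. Therefore
$$
\mathbb E[X-3X^2]\ge\frac e{12}-\frac{|e|}{24}-\frac m{48}
\ge\frac{e-m-16\varepsilon}{24}\ge\frac{D^f(s_h,a)}{24}-\varepsilon .
\tag{10}
$$

*Step 4: summation.* An episode is not an audit with probability at least $1/2$. By (8) and (9), for each $h$,
$$
\sum_{j<k}\mathbb E_{\pi_j}\Big[\mathbf 1\{\text{a segment starts at }h\}\,(U_h^f-U_h^{f^\circ})^2(s_h,\sigma)\Big]=O(t^2\iota).
$$
Cauchy–Schwarz over $h$ gives the first bound in (5).

Replacing an action by its twin leaves the law of the next state unchanged. Since $\beta\ge1/2$, every nonnegative function $\psi$ satisfies
$$
\mathbb E_j\big[\mathbf 1\{\text{successful audit at }h\}\,\psi(s_h,a)\big]
\ge\frac{p\lambda^2}{2tA}\,\mathbb E_{\pi_j}\Big[\mathbf 1\{\text{step }h\text{ occurs}\}\sum_a\psi(s_h,a)\Big].
$$
Apply this to each term of $\gamma_h^f$, use (8)–(10), and sum over $h$. This gives the second bound in (5). ∎

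The bounds in (5) concern earlier policies. The next lemma transfers them to the current one.

**Lemma 4 (Transfer).** Let $x_k,z_k\in\mathbb R^n$ for $k\le K$, and let $L,N_1,N_2\ge1$. Suppose that $|\langle x_j,z_k\rangle|\le L$ for all $j,k$. Suppose also that $\langle x_j,z_k\rangle=\alpha_{jk}+\zeta_{jk}$, where
$$
\sum_{j<k}\alpha_{jk}^2\le N_2^2,\qquad\sum_{j<k}|\zeta_{jk}|\le N_1\qquad\text{for every }k.
$$
Then, with $\ell=\ln(1+KL^2)$,
$$
\sum_k|\langle x_k,z_k\rangle|\le3N_2\sqrt{2n\ell K}+(6N_1+2L)n\ell .
$$

*Proof.* See Appendix C. ∎

**Theorem 1 (Fully online regret).** Under Assumption 1, Algorithm 1 satisfies, in the finite-horizon model,
$$
\mathrm{Reg}(K)\le\widetilde O\Big(Ad^3t^3\sqrt K+\frac{A^3d^6t^6}{\lambda^2p}\Big)+pK(t+2c).
\tag{11}
$$
Consequently, there is a fully online learner with
$$
\mathrm{Reg}(K)=\widetilde O\big(\lambda^{-1}A^{3/2}d^3t^3\sqrt{(t+c)K}\big).
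\tag{12}
$$
In the geometric model, (12) holds with $t=\big\lceil\frac4{1-\beta}\ln\frac{2K}{1-\beta}\big\rceil$.

*Proof.* Work on the event of Lemma 3. Put $\bar\gamma_h^f=\sum_a\gamma_h^f(\cdot,a)$. Linearity of the transitions gives
$$
\Gamma(\pi,f)=\mathbb E\bar\gamma_1^f(s_1)+\sum_{h=2}^t\Big\langle\beta\,\mathbb E_\pi\big[\mathbf 1\{\text{step }h-1\text{ occurs}\}\phi(s_{h-1},a_{h-1})\big],\ \mu\bar\gamma_h^f\Big\rangle .
$$
Thus $\Gamma$ is an inner product in dimension at most $td$, and it is bounded by $15At$. Lemma 4 with $\alpha=0$, $N_2=1$ and $N_1=\Xi$ yields
$$
\sum_k\Gamma(\pi_k,f_k)=\widetilde O\big(\sqrt{tdK}+td\,\Xi\big).
$$

Apply Lemma 4 again to $x(\pi_k)$ and $z(f_k)$, with $\alpha_{jk}=B(\pi_j,f_k)$. By Lemma 2 and (5), we may take $N_2^2=Ct^4\iota$ and $N_1=12t^2\Xi$. Since $|B|\le5t^2$, we may take $L=O(At^3)$. Combining the two applications through Lemma 2 gives
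$$
\sum_kB(\pi_k,f_k)=\widetilde O\big(t^2\sqrt{n\iota K}+nt^2\Xi\big)
=\widetilde O\Big(Ad^3t^3\sqrt K+\frac{A^3d^6t^6}{\lambda^2p}\Big).
$$
By (2) and (6), the same bound holds for $\sum_k(J^\star-J(\pi_k))$. The failure event contributes at most $\delta Kt(1+c)=1$ in expectation.

An audit of $\pi_k$ forgoes at most $t$ in reward and pays at most two additional fees. This proves (11).

For (12), take $p=\lambda^{-1}A^{3/2}d^3t^3/\sqrt{(t+c)K}$. If this exceeds $1/2$, always play $a_0$ instead. The regret is then at most $Kt$, which is within (12).

In the geometric model, run the $t$-step learner until some episode survives step $t$, and play $a_0$ from then on. This switch occurs with probability at most $K\beta^t$, and it loses at most $Kt$ relative to the coupled $t$-step run. The optimal value exceeds the $t$-step optimal value by at most $\beta^t/(1-\beta)$. For the stated $t$, the additional regret is at most $K^2t\beta^t+K\beta^t/(1-\beta)\le2$. ∎

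## 6 Optimality and necessity of auditability

Theorem 1 assumes auditability and depends on $A$, whereas the oracle bound of [1] does neither. We now show that both differences are forced, and that the dependence on the fee is sharp. The first two constructions are combination locks, as in [9].

**Theorem 2 (Lower bounds).** Let $K\ge4$. For every learner, the following instances exist.

1. For $1\le c\le K$, a $1$-auditable instance with $A=4$, $\beta=1$ and $d,t=O(\log K)$, on which $\mathrm{Reg}(K)\ge\sqrt{cK}/4$.
2. For $\beta\in(1/2,1)$, a geometric instance with three free actions, one of which always reveals, and $d=O(\log K)$, on which
$$
\mathrm{Reg}(K)\ge\frac{K^\alpha}{11}-\frac14,\qquad\alpha=\frac{\ln2}{\ln(2/\beta)}>\frac12 .
$$
3. For $m\ge2$, a $1$-auditable instance with $A=2m$, $d=3$, $\beta=1$ and $t=c=2$, on which $\mathrm{Reg}(K)\ge\min\{\sqrt{mK},K^{2/3}\}/32$.

*Proof.* A lock with code $\sigma\in\{0,1\}^\ell$ has states $z_1,\dots,z_{\ell+1}$ and a sink. At $z_i$ with $i\le\ell$, the bit $\sigma_i$ leads to $z_{i+1}$ and the other bit leads to the sink. Any action at $z_{\ell+1}$ earns $1$ and leads to the sink. All other rewards are zero.

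(1) Each bit has a free version with $q=0$ and a twin with $q=1$ and fee $c$. Features are the indicators of state–bit pairs. Let $\ell=\lceil\log_2(4K)\rceil$, $t=\ell+2$ and $\rho=\sqrt{c/K}$. The first step leads to $z_1$ with probability $\rho$, in which case we say that the gate opens, and to the sink otherwise. Thus $J^\star\ge\rho$.

In the null instance the gate never opens. Let $N$ be the expected number of episodes with a payment in the null run. If $N\ge1/(4\rho)$, the null regret is at least $cN\ge\sqrt{cK}/4$.

Otherwise draw $\sigma$ uniformly. The real run agrees with the null run until the first episode in which the gate opens and the null run either pays or plays $\sigma$. Such an episode exists with probability at most $\rho(N+K2^{-\ell})\le1/2$. The learner earns nothing before it, at most $1$ in it, and at most $K\rho$ in conditional expectation afterwards. Since $K\rho\ge2$, the regret averaged over $\sigma$ is at least
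$$
K\rho-(1+K\rho)/2\ge K\rho/4 .
$$

(2) Start at $z_1$, and use the indicators of state–action pairs as features. The two bits never reveal. The third action moves to the sink and reveals it. Let $\ell=\lceil\ln(4K)/\ln(2/\beta)\rceil$, so that $J^\star=\beta^\ell$.

Draw $\sigma$ uniformly. Until the first reward, the run agrees with the run on the zero-reward instance, whose observations do not depend on $\sigma$. A reward therefore occurs with probability at most $K(\beta/2)^\ell\le1/4$. As above, the average regret is at least
$$
K\beta^\ell-(1+K\beta^\ell)/4.
$$
Finally, $K\beta^\ell\ge\beta K(4K)^{\alpha-1}\ge K^\alpha/8$.

(3) There are $m$ free actions with $q=0$, each with a twin having $q=1$ and fee $2$. The first step draws a state $x\in\{0,1\}^m$ with independent coordinates. At the second step, action $a$ earns $x_a$. This model is linear, with features $(1,0,0)$ at the start and $(0,1,x_a)$ at $(x,a)$.

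In the null instance all coordinates have mean $1/2$. Let $N$ count the episodes with a payment at the first step. Let $N_a$ count the other episodes that use $a$ or its twin at the second step. The null regret is at least $\mathbb E_0N$, so we may assume $\mathbb E_0N\le K^{2/3}$.

Choose $a$ with $\mathbb E_0N_a\le K/m$, and raise its mean by $\xi=\frac18\min\{K^{-1/3},\sqrt{m/K}\}$. By the chain rule, the relative entropy from the null run to the new run is at most
$$
4\xi^2\,\mathbb E_0(N+N_a)\le1/8.
$$
Pinsker's inequality gives $\mathbb EN_a\le K/2+K/4$ in the new instance. Every episode not counted in $N_a$ loses at least $\xi$ in conditional expectation. The regret is therefore at least $K\xi/4$. ∎

**Remark 1.** On the instances of part (1), Theorem 1 gives $\widetilde O(\sqrt{cK})$, so the bounds match up to logarithms. On those of part (2), the oracle bound of [1] is $\widetilde O(\sqrt K)$ for each fixed $\beta$, while $\alpha\to1$ as $\beta\to1$. The oracle therefore cannot be removed for general triggers.

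## 7 Extension to hindsight observability

The same argument applies when noisy observations arrive at every step. Consider a POMDP with $S$ latent states, $A$ actions, $O$ observations, horizon $t$ and a fixed initial state. Its kernel $T^\star(s',o\mid s,a)$ is unknown, and an observation $o$ carries a known reward $r(o)\in[0,1]$.

For a fee $c$, the learner may have the latent trajectory disclosed after an episode. Regret includes these fees and is measured against the best policy based on observation histories.

**Theorem 3 (Rare hindsight).** Let $n=S^2AO$. Without any observability assumption, there is a learner with regret $\widetilde O\big(nt^{3/2}\sqrt{(t+c)K}\big)$ that requests at most $nt\sqrt K$ disclosures in expectation.

*Proof.* Let $\mathcal F=\mathcal G$ be an $\eta$-net of kernels in row-wise $\ell_1$ distance, so that $\iota=\widetilde O(n)$. Write $J^f(\pi)$ for the value of $\pi$ under kernel $T^f$. In episode $k$, choose $(f_k,\pi_k)$ maximizing $J^f(\pi)$ over $f\in\mathcal F_k$ and deterministic $\pi$. Run $\pi_k$, and request disclosure with probability $p$.

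In every episode, use the scalar test with $y=J^f(\pi_k)$, $y'=J^g(\pi_k)$, $L=t$, and $Z$ the total reward. At each step of a disclosed episode, use the moment score
$$
\tfrac1{12}\big((T^fv)(s_h,a_h)-v(s_{h+1},o_h)\big).
$$
Here $v$ maximizes $\big((T^f-T^g)v-T^gv^2\big)(s_h,a_h)$ over an $\eta$-net of $\{\|v\|_\infty\le1\}$. Put
$$
\Delta=T^f-T^\star,\qquad D^f=\max_{\|v\|_\infty\le1}(\Delta v-T^\star v^2),\qquad\Gamma(\pi,f)=\mathbb E_\pi\sum_hD^f(s_h,a_h).
$$
The derivations of (3) and (7)–(10) apply unchanged, since $J^f$ is $t^2$-Lipschitz in $f$. With probability at least $1-\delta$, they give $J^{f_k}(\pi_k)\ge J^\star-\varepsilon$ and
$$
\sum_{j<k}\big(J^{f_k}(\pi_j)-J(\pi_j)\big)^2=O(t^2\iota),\qquad
\sum_{j<k}\Gamma(\pi_j,f_k)=O(t\iota/p).
$$

Given the history up to $a_h$, let $u_h^f(s',o)\in[0,t]$ be $r(o)$ plus the value under $T^f$ of continuing $\pi$ from latent state $s'$. Define $u_h^\star$ likewise under $T^\star$, and put $\nu_h=u_h^f-u_h^\star$. Subtracting the two Bellman recursions gives
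$$
J^f(\pi)-J(\pi)=\mathbb E_\pi\sum_h(\Delta u_h^f)(s_h,a_h).
$$
It also shows that $\nu_h(s_{h+1},o_h)$ is the conditional expectation of the terms after $h$ in this sum. The second inequality in (3) then gives $\mathbb E_\pi\nu_h(s_{h+1},o_h)^2\le4t^3\Gamma(\pi,f)$. The first, with $\tau=2t^2$, gives
$$
\Big|J^f(\pi)-J(\pi)-\mathbb E_\pi\sum_h(\Delta u_h^\star)(s_h,a_h)\Big|\le4t^2\Gamma(\pi,f).
$$

The expectation on the left is linear in the $n$ entries of $\Delta$. Moreover, $\Gamma$ is the inner product of the occupancy measure of $\pi$ with $D^f$, in dimension $SA$. Two applications of Lemma 4 yield
$$
\mathrm{Reg}(K)\le\widetilde O\big(nt^2\sqrt K+n^2t^3/p\big)+cpK .
$$
Take $p=nt^{3/2}/\sqrt{(t+c)K}$. If this exceeds $1$, request nothing; the trivial bound $Kt$ then suffices. ∎

## 8 Conclusion

We showed that a learner with action-triggered observations can attain $\sqrt K$ regret without being given the dynamics between observations, provided that every action can be audited. First-crossing evaluation makes the error of a hypothesis linear up to a quadratic remainder, and an order of $\sqrt K$ audits controls that remainder. The rate $\sqrt{cK}$ is optimal up to logarithms, and it fails for general triggers. The optimal polynomial factors, adversarially chosen initial states, and an implementation using only a planning oracle remain open.

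## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $K,\ t,\ \beta$ | Number of episodes, horizon or lookahead depth, continuation probability |
| $q(a),\ c(a),\ a^+$ | Trigger probability, fee and twin of action $a$ |
| $M_b^\star,\ \Sigma_b^\star$ | First and second moments of the next feature |
| $\kappa_i$ | Probability that a segment includes step $i$ |
| $U_h^f,\ V_h^f,\ \pi^f$ | Plan value before fees, state value and policy under $f$ |
| $f^\circ$ | True dynamics with restart values $V^f$ |
| $B(\pi,f)$ | Expected sum of segment residuals |
| $D^f,\ \Gamma(\pi,f)$ | One-step discrepancy and accumulated second-order error |
| $p,\ \iota$ | Audit probability and test threshold |

## Appendix B Proof of Lemma 1

**Step 1: Bounds.** By (1), $\|u_i^f\|\le1+\max\{W,\|u_{i+1}^f\|\}$, so $\|u_i^f\|\le W+t$. For $f\in\Theta(t)$, nonnegative fees give $V_h^f\le2t$, and the free plan $(a_0,\dots,a_0)$ gives $V_h^f\ge-2t$. Hence $\|w_h^\circ\|\le2t$.

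**Step 2: Continuity.** If $f,f'\in\Theta(2t)$ are at distance $\eta'$, then (1) gives
$$
\|u_i^f-u_i^{f'}\|\le(2+3t)\eta'+\|u_{i+1}^f-u_{i+1}^{f'}\| .
$$
Summing over at most $t$ steps gives $5t^2\eta'$. Subtracting fees and maximizing over plans preserves this bound.

**Step 3: Evaluation.** The trigger and termination coins are independent of the states. With $(s_i)$ the chain that plays all of $\sigma$, and $\phi_i=\phi(s_i,a_i)$,
$$
\mathbb EZ^f=\mathbb E\Big[\sum_{i=h}^t\kappa_i\phi_i^\top\theta^\star+\sum_{i=h}^{t-1}\kappa_i\beta q(a_i)\phi_i^\top w_i^\circ\Big].
$$
Unrolling (1) for $f^\circ$, using $\phi_i^\top M_{a_{i+1}}^\star v=\mathbb E[\phi_{i+1}^\top v\mid s_i]$, gives the same expression.

**Step 4: Optimality.** Let $V_h^\star(s)\in[0,t]$ be the optimal value when $s$ is revealed at step $h$. Within a segment, a policy learns only that the segment continues. Given its private randomness and the earlier history, it therefore follows a plan.

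By the Markov property and backward induction, $V_h^\star(s)$ is the maximum over plans of the expected segment reward, minus fees, plus $V^\star$ at the next reveal. Set $f^\star=(\theta^\star,(M_b^\star)_b,(\mu V_{h+1}^\star)_h)$. The calculation in Step 3 gives $V^{f^\star}=V^\star$, which proves both claims in part (4). ∎

## Appendix C Proof of Lemma 4

We use the weights of [16]. Project the $z_k$ onto the span of the $x_j$, and work in that span. Define
$$
\Lambda_1=\frac1{KL^2}\sum_{j\le K}x_jx_j^\top,\qquad
\Lambda_{k+1}=\Lambda_k+\omega_kx_kx_k^\top,
$$
$$
y_k=\|x_k\|_{\Lambda_k^{-1}},\qquad
\omega_k=\min\Big\{1,\frac{N_2}{N_1y_k}\Big\},
$$
with $\omega_k=1$ when $y_k=0$.

**Step 1: Bound $z_k$ in the weighted norm.** Let $Q=\|z_k\|_{\Lambda_k}$. We have $\|z_k\|_{\Lambda_1}^2\le1$, and $|\langle x_j,z_k\rangle|\le y_jQ$ for $j<k$. Therefore
$$
Q^2\le1+\sum_{j<k}\omega_j\langle x_j,z_k\rangle(\alpha_{jk}+\zeta_{jk})
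\le1+N_2Q+Q\sum_{j<k}\omega_jy_j|\zeta_{jk}|\le1+2N_2Q .
$$
Thus $Q\le3N_2$, and $|\langle x_k,z_k\rangle|\le3N_2y_k$.

**Step 2: Bound the potential.** Put $\xi_k=\omega_ky_k^2$. Since $\Lambda_{K+1}\preceq(1+KL^2)\Lambda_1$,
$$
\sum_k\min\{1,\xi_k\}\le2\sum_k\ln(1+\xi_k)=2\ln\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le2n\ell .
$$

**Step 3: Combine the estimates.** At most $2n\ell$ indices have $\xi_k>1$, and each contributes at most $L$. For the other indices, $y_k=\sqrt{\xi_k}$ if $\omega_k=1$, and $N_2y_k=N_1\xi_k$ otherwise. In both cases,
$$
|\langle x_k,z_k\rangle|\le3N_2\sqrt{\xi_k}+3N_1\xi_k .
$$
Summing over these indices, and using Step 2 and Cauchy–Schwarz, proves the lemma. ∎
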